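# Capped Policy Iteration for Environments that Contain a Linearly $Q^\pi$-Realizable MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning with linear features when linear $Q^\pi$ realizability holds for only an unknown part of the environment. Let $\mathcal M$ be an MDP whose transition probabilities may sum to less than one. An environment *contains* $\mathcal M$ if every transition is at least as likely, and every mean reward at least as large, as in $\mathcal M$. The remainder may be nonlinear, non-Markov and chosen by an adaptive adversary, so no value function of the environment need be close to linear. We propose *Capped Policy Iteration*. Outside of $\mathrm{poly}(d,H,|\mathcal A|,1/\varepsilon)$ episodes, its average return is at least the optimal value, minus $\varepsilon$, of any linearly $Q^\pi$-realizable MDP that the environment contains. Here $d$ is the feature dimension, $H$ the horizon and $\mathcal A$ the action set. No simulator, reference policy or concentrability condition is used. The same guarantee is impossible for linear Bellman completeness, where competing with a contained MDP can take $e^{\Omega(H)}$ episodes. This separates the two standard linear assumptions exponentially. The algorithm is efficient given a cost-sensitive classification oracle for halfspaces, and we show that a polynomial-time algorithm without an oracle would learn DNF formulas.

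## 1 Introduction

Much of the theory of reinforcement learning (RL) with linear function approximation rests on one of two assumptions. *Linear Bellman completeness* asks that backups of linear functions be linear. *Linear $Q^\pi$ realizability* asks that every policy have a linear action-value function. Each permits online learning from polynomially many episodes [Zanette et al., 2020, Weisz et al., 2023]. Ke et al. [2026] and Xia et al. [2026] motivate the second by its monotonicity: it survives the addition of features, while completeness does not [Chen and Jiang, 2019].

Neither assumption survives additions to the *environment*. Suppose the features describe a task exactly, but a failed attempt is sometimes followed by an unmodeled recovery, or the agent can earn side rewards that the features do not express. Every policy does at least as well as before, yet the value functions may now be far from linear. Guarantees that scale with the approximation error then say nothing, and for general errors this is unavoidable [Du et al., 2019]. We ask whether a learner can still earn the value that the features do explain.

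To make this precise, we say that the environment *contains* an MDP $\mathcal M$ if its transition probabilities and mean rewards dominate those of $\mathcal M$. Transition probabilities in $\mathcal M$ may sum to less than one, and the missing mass earns nothing in $\mathcal M$. The environment may send that mass anywhere, and the learner is never told when this happens. Our benchmark is the best optimal value of a linearly $Q^\pi$-realizable MDP that the environment contains. It is defined for every environment and every feature map, and it equals the optimal value when the environment is itself realizable.

We show that this benchmark can be met. The learner can therefore do without realizability of the environment, and also without the concentrability condition used by Xia et al. [2026].

Least-squares policy iteration is unsuitable here, because extra reward in one region can tilt the fitted slope toward a bad action in another. We use a nonlinear fit instead. It matches the observed returns on average, and it lies above every linear function that lies below them, apart from a small average error.

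Such a fit only concerns actions that were played. The usual way to cover the other actions is to try them at random, which multiplies the error by at least $|\mathcal A|$ at each stage. We avoid this by storing a small set of *reference states*. All their actions enter each fit with a small weight and the largest possible label, which keeps the fit optimistic there. The running minimum of accepted fits is a *cap* on the action values, and the policy is greedy for the cap.

Realizability enters through one observation. An underestimate of the optimal value of $\mathcal M$ splits into an error on the played action and a loss from choosing that action. The first part accumulates additively over stages. The backup of the second part in $\mathcal M$ is a difference of two action-value functions, so it is linear. Containment bounds it on the stored transitions, and linearity extends the bound to every covered state-action pair. A small constant added to the labels then absorbs it.

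Theorem 1 bounds the number of episodes in which the algorithm falls short by $\widetilde O(d^7|\mathcal A|^5H^{32}/\varepsilon^{14})$. These exponents are large, and the content of the theorem is that the bound is polynomial. Theorems 2 and 3 show that its main restrictions are necessary. In particular, Bellman completeness cannot replace $Q^\pi$ realizability.

## 2 Related Work

**Linear $Q^\pi$ realizability.** Weisz et al. [2023] proved the first polynomial online sample bound, and Mhammedi [2024] obtained one with a cost-sensitive classification oracle. Polynomial-time algorithms were given by Ke et al. [2026] for deterministic transitions and by Xia et al. [2026] under single-policy concentrability. Fan [2026] gave one for Bellman completeness. All of these assume that the whole environment is linear, exactly or approximately. Our linear backup is a one-step form of the admissible-function lemma of Weisz et al. [2023]. Our rule for storing transitions is a batched form of the rule of Ke et al. [2026] and Xia et al. [2026].

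**Misspecification and agnostic RL.** A uniform approximation error can be amplified by a factor of about $\sqrt d$ [Du et al., 2019, Lattimore et al., 2020]. Coverage assumptions can prevent amplification [Amortila et al., 2024]. Competing with the best policy in a class is intractable in general [Jia et al., 2023]. The closest positive result we know is PC-PG [Agarwal et al., 2020], which handles partially well-specified models if the least-squares fit is accurate on the comparator's distribution. Under containment that fit can be inaccurate everywhere.

**Adversarial environments.** Containment is a monotone adversary in the sense of semi-random models [Blum and Spencer, 1995, Feige and Kilian, 2001]. Tian et al. [2021] and Appel and Kosoy [2025] compete with a worst-case value against an unobserved adversary, and their bounds for RL are tabular. Corruption-robust linear RL [Wei et al., 2022] allows arbitrary changes to the environment but pays for their total size, multiplied by dimension factors. Chen et al. [2021] treat randomly placed contamination in linear contextual bandits.

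**Techniques.** Our fitting routine is the boosting procedure of multicalibration [Hébert-Johnson et al., 2018]. Optimistic artificial labels appear in Pacchiano et al. [2021], and decreasing upper bounds on action values in Strehl et al. [2006]. Xie and Jiang [2021] use coverage of next-state distributions to stop errors from compounding. We assume no such coverage, and derive it for the one function that needs it.

## 3 Preliminaries

### 3.1 Environments and Sub-MDPs

The state space is a disjoint union $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_H$. It is finite, but its size appears in no bound. The learner knows a finite action set $\mathcal A$ and a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$. We take $\mathcal S_1=\{s_1\}$. A random initial state can be modeled by one extra stage.

At stage $h$ of an episode, the learner sees $s_h\in\mathcal S_h$ and chooses $a_h$. An *environment* then produces a reward $r_h\in[0,1]$ and, if $h<H$, the next state. It may use any randomized rule that depends on the past, including earlier episodes.

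A *sub-MDP* $\mathcal M=(P,r)$ has mean rewards $r(s,a)\in[0,1]$ and nonnegative transition probabilities to the next stage with $\sum_{s'}P(s'|s,a)\le1$. Write $PF(s,a)=\sum_{s'}P(s'|s,a)F(s')$, with $PF=0$ at stage $H$. The values of a policy $\pi:\mathcal S\to\mathcal A$ are
$$Q^\pi=r+PV^\pi,\qquad V^\pi(s)=Q^\pi(s,\pi(s)).$$
Let $\pi^*$ be optimal at every state, with values $Q^*$ and $V^*$. These symbols always refer to $\mathcal M$.

For a function $g$ on $\mathbb R^d$, we abbreviate $g(\phi(s,a))$ to $g(s,a)$. We write $x_+=\max\{x,0\}$ and $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$. The notation $\widetilde O$ hides logarithmic factors.

### 3.2 Datasets and Reference States

For each $h<H$, the algorithm stores a list $\mathcal D_h$ of transitions $(s,a,s')$ from stage $h$. Given the norm bound $B$ of Assumption 1 and an integer $N$ fixed in Section 4, let
$$\Lambda_h=B^{-2}I+\sum_{(s,a,s')\in\mathcal D_h}\phi(s,a)\phi(s,a)^\top .$$
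A pair at stage $h<H$ is *covered* if $\|\phi(s,a)\|^2_{\Lambda_h^{-1}}\le1/N$. All pairs at stage $H$ count as covered.

The *reference states* $\mathcal X_{h+1}$ are the successors $s'$ in $\mathcal D_h$, with multiplicity. The list $\mathcal X_1$ consists of $N$ copies of $s_1$.

### 3.3 Assumptions

The two assumptions describe a comparator $\mathcal M$, which the learner does not know. They do not restrict the environment, since $P=0$ and $r=0$ always satisfy them.

**Assumption 1** (Linear $Q^\pi$ realizability of $\mathcal M$)**.** For every policy $\pi$ and stage $h$, there is $\theta$ with $\|\theta\|_2\le B$ such that $|Q^\pi(s,a)-\langle\phi(s,a),\theta\rangle|\le\kappa$ on $\mathcal S_h\times\mathcal A$. The bound $B\ge1$ is known.

Assumption 1 extends to randomized Markov policies. No state is visited twice in an episode, so the action values of such a policy are an average of those of deterministic policies.

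**Assumption 2** (Containment)**.** At every step, with $\mathcal H$ denoting the whole history through the choice of $a_h$,
$$\mathbb E[r_h\mid\mathcal H]\ge r(s_h,a_h),\qquad \mathbb P[s_{h+1}=s'\mid\mathcal H]\ge P(s'|s_h,a_h)\quad\text{for all }s'.$$

It follows that $\mathbb E[F(s_{h+1})\mid\mathcal H]\ge PF(s_h,a_h)$ for every *nonnegative* function $F$.

## 4 Algorithm: Capped Policy Iteration

The algorithm works in *rounds* of $n$ episodes. It keeps a cap $U_h:\mathbb R^d\to[0,c_h]$ for each stage, where $c_h=2(H-h+1)$. During a round it plays the policy $\pi$ that is greedy for the caps, with ties broken by a fixed order on $\mathcal A$.

**Parameters.** Let $\varepsilon,\delta\in(0,1)$ and let $T$ be the number of episodes. Put
$$\sigma=\frac{\varepsilon}{25H},\qquad\gamma=\frac{\sigma^2}{6H}.$$
Let $\Theta$ be a $\sigma$-net of the ball of radius $B$, with $|\Theta|\le(3B/\sigma)^d$. For a positive integer $K$, define
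$$R=\Big\lceil\frac{2H|\mathcal A|K}{\gamma}\Big\rceil,\qquad \xi=\frac{\gamma\sigma}{4H^2|\mathcal A|KR},\qquad m=\Big\lceil\frac{4H^2}{\sigma\xi}\Big\rceil,\qquad \ell=m\log(|\Theta|+3)+\log\frac{3HT}{\delta},$$
$$N=\Big\lceil\frac{KH(R+1)\ell}{\gamma}\Big\rceil,\qquad n=\lceil m\ell\rceil,\qquad \omega=\frac{\sigma}{2H|\mathcal A|KN}.$$
Take the least $K$ with $2^K>(1+B^2KN)^d$. Since $N$ is polynomial in $K$, we have $K=\widetilde O(d)$. Substitution gives $\xi\le\sigma$ and
$$\frac{2HR\xi}{\omega}=\gamma N,\qquad n\xi\ge\frac{H^2\ell}{\sigma},\qquad \frac{2HN}{\sigma}\le\frac{2\ell}{\xi}\le n. \tag{1}$$

**The fitting routine.** The routine $\mathrm{Fit}_h$ receives points $x_j\in\mathbb R^d$ with labels $y_j\in[0,c_h]$ and weights $\omega_j\ge0$. It starts from $g\equiv0$ and applies the following steps until neither is available.

- *Raise.* If some $\theta\in\Theta$, with $w(x)=\mathbf 1\{\langle x,\theta\rangle>g(x)\}$, satisfies $\sum_j\omega_jw(x_j)(y_j-g(x_j)-\sigma)>\xi$, replace $g$ by $\min\{g+\sigma w,c_h\}$.
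- *Lower.* If $\sum_j\omega_j(g(x_j)-y_j-\sigma)>\xi$, replace $g$ by $(g-\sigma)_+$.

The search for $\theta$ is a cost-sensitive classification problem over halfspaces in the variables $(x,g(x))$. It is the only oracle we use. The function $g$ is stored as its list of steps.

**The backward pass.** Let $(s_h^i,a_h^i,r_h^i)$ be the data from episode $i$ of the current round, and set $g_{H+1}=0$. The *stage-$h$ sample* has two parts.

1. Each observed point $\phi(s^i_h,a^i_h)$ has weight $1/n$. Its label is $r^i_h+g_{h+1}(s^i_{h+1},a^i_{h+1})+12\sigma$ if the pair is covered, and $c_h$ otherwise.
2. Each reference point $\phi(s,a)$, for $s\in\mathcal X_h$ and $a\in\mathcal A$, has weight $\omega$ and label $c_h$.

All labels lie in $[0,c_h]$, because $12\sigma\le1$. Let $g_h$ be the output of $\mathrm{Fit}_h$ on this sample. Stage $h$ *passes* if
$$\sum_{s\in\mathcal X_h}\big(U_h(s,\pi(s))-g_h(s,\pi(s))\big)_+\le\gamma N. \tag{2}$$

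**Algorithm 1** Capped Policy Iteration

Initialize $\mathcal D_h\leftarrow\emptyset$ and $U_h\equiv c_h$ for all $h$. Repeat the following round until $T$ episodes have been played.

1. Play $\pi(s)=\arg\max_aU_h(s,a)$, for $s\in\mathcal S_h$, for $n$ episodes.
2. If some stage had at least $N$ visits to uncovered pairs, take one such stage $h$. Append the first $N$ of those transitions to $\mathcal D_h$, reset every cap to its initial value, and end the round.
3. For $h=H,\dots,1$, compute $g_h$. If stage $h$ does not pass, set $U_h\leftarrow\min\{U_h,g_h\}$ and end the round.
4. If every stage passed, declare the round *certified*.

An *epoch* is a maximal sequence of rounds that begin with the same datasets. Each round makes at most $H(m+1)$ oracle calls and otherwise takes polynomial time. For constant $d$, the oracle can be implemented in polynomial time by enumerating $\Theta$.

## 5 Analysis

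We first bound the number of uncertified rounds (Lemmas 1 and 2) and fix a high-probability event (Lemma 3). We then transfer accuracy from reference states to covered pairs (Lemma 4). This keeps the caps optimistic (Lemma 5), which makes every certified round nearly optimal (Lemma 6).

Through Section 5.6, fix $\mathcal M$ satisfying Assumptions 1 and 2 with $\kappa\le\sigma/\sqrt K$. Choose $\bar\theta_h\in\Theta$ so that $f(s,a)=\langle\phi(s,a),\bar\theta_h\rangle$, for $s\in\mathcal S_h$, satisfies
$$|f-Q^*|\le2\sigma. \tag{3}$$
Then $f+\sigma\le c_h$ at stage $h$. Set $f=0$ at stage $H+1$.

### 5.1 Counting Bounds

**Lemma 1.** *Each $\mathcal D_h$ is extended fewer than $K$ times, so $|\mathcal D_h|,|\mathcal X_h|\le KN$. Within an epoch, each cap is lowered at most $R$ times. At most $HK(HR+1)$ completed rounds are uncertified.*

*Proof.* An extension adds to $\Lambda_h$ a matrix $\Delta\succeq0$ with $\mathrm{tr}(\Lambda_h^{-1}\Delta)>1$. It multiplies the determinant by at least $1+\mathrm{tr}(\Lambda_h^{-1}\Delta)>2$. After $K$ extensions, the determinant would have grown by a factor greater than $2^K$ and at most $(1+B^2KN)^d$. This contradicts the choice of $K$. Hence there are at most $HK$ epochs.

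Within an epoch, the quantity $\sum_{s\in\mathcal X_h}\sum_aU_h(s,a)$ starts at no more than $2H|\mathcal A|KN$ and stays nonnegative. It falls by more than $\gamma N$ whenever (2) fails, which can therefore happen at most $R$ times. Every uncertified round either lowers a cap or ends an epoch. □

The reference points at any stage thus have total weight at most $\sigma/(2H)$, and the whole sample has weight at most $2$.

**Lemma 2.** *Each call to $\mathrm{Fit}_h$ takes at most $m$ steps.*

*Proof.* The potential $\sum_j\omega_j(y_j-g(x_j))^2$ starts at no more than $8H^2$. Before clipping, a raising step decreases it by
$$\sum_j\omega_jw(x_j)\big(2\sigma(y_j-g(x_j))-\sigma^2\big)>2\sigma\xi .$$
The same calculation applies to a lowering step. Clipping to $[0,c_h]$ cannot increase the potential. □

Let $\mathcal G_h$ consist of the constant $c_h$ and all functions obtainable from $0$ by at most $m$ raising or lowering operations, with arbitrary choices of $\theta\in\Theta$. This class does not depend on the data, and $|\mathcal G_h|\le(|\Theta|+3)^m$. Every cap is a minimum of $R$ members of $\mathcal G_h$, with repetition allowed. Put $\mathcal G_{H+1}=\{0\}$.

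### 5.2 Concentration Bounds

For a policy $\pi$ and $g\in\mathcal G_{h+1}$, define two nonnegative functions on $\mathcal S_{h+1}$:
$$W_{\pi,g}(s)=\max\{f(s,\pi(s)),\,g(s,\pi(s))\},$$
$$F_{\pi,g}(s)=\min\Big\{V^*(s)-Q^*(s,\pi(s)),\ \big(V^*(s)-2\sigma-g(s,\pi(s))\big)_+\Big\}.$$
Both are zero when $h=H$. The function $F_{\pi,g}$ is the part of the underestimate of $V^*$ that is due to the choice of action. Considering each term of the minimum and using (3) gives
$$V^*\le W_{\pi,g}+F_{\pi,g}+2\sigma,\qquad F_{\pi,g}(s)\le\big(f(s,\pi^*(s))-g(s,\pi(s))\big)_+ . \tag{4}$$

Let $\mathcal F_{h+1}$ be the set of all $F_{\pi,g}$ with $g\in\mathcal G_{h+1}$ and $\pi$ greedy for a minimum of $R$ members of $\mathcal G_{h+1}$. Then $|\mathcal F_{h+1}|\le(|\Theta|+3)^{m(R+1)}$.

**Lemma 3.** *There is an event $\mathcal E$ of probability at least $1-2\delta/3$ on which the following hold for every completed round and every stage $h$. Here $\pi$ is the policy of the round.*

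*(a) Let $g\in\mathcal G_h$ and $g'\in\mathcal G_{h+1}$. Let $w_i$ indicate that $(s_h^i,a_h^i)$ is covered and that $f>g$ there. Then*
$$\sum_{i=1}^nw_i\Big[(r+PW_{\pi,g'})(s_h^i,a_h^i)-r_h^i-W_{\pi,g'}(s_{h+1}^i)-\sigma\Big]\le n\xi .$$

*(b) Let $h<H$, and let $I$ index the first $N$ visits to uncovered pairs at stage $h$, or all such visits if there are fewer. For every $F\in\mathcal F_{h+1}$,*
$$\sum_{i\in I}PF(s_h^i,a_h^i)\le2\sum_{i\in I}F(s_{h+1}^i)+2H(R+1)\ell .$$

*Proof.* The policy and the covered set are fixed before the round begins. Let $\mathcal H_i$ be the history through $a_h^i$.

(a) Fix $g$ and $g'$, and put $Y_i=r_h^i+W_{\pi,g'}(s_{h+1}^i)\in[0,2H]$. The indicator $w_i$ is determined by $\mathcal H_i$. By Hoeffding's lemma with $\lambda=2\sigma/H^2$,
$$\mathbb E\Big[\exp\big(\lambda w_i(\mathbb E[Y_i|\mathcal H_i]-Y_i-\sigma)\big)\,\Big|\,\mathcal H_i\Big]\le1 .$$
Multiply over $i$ and apply Markov's inequality. Except with probability $e^{-2\ell}$,
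$$\sum_iw_i(\mathbb E[Y_i|\mathcal H_i]-Y_i-\sigma)\le H^2\ell/\sigma\le n\xi .$$
Containment gives $\mathbb E[Y_i|\mathcal H_i]\ge(r+PW_{\pi,g'})(s_h^i,a_h^i)$. A union bound over rounds, stages and pairs $(g,g')$ costs at most $\delta/3$.

(b) Fix $F$ and put $X_i=\mathbf 1\{i\in I\}F(s_{h+1}^i)/H\in[0,1]$. Membership of $i$ in $I$ is determined by $\mathcal H_i$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E[\exp(\mathbb E[X_i|\mathcal H_i]/2-X_i)\mid\mathcal H_i]\le1$. Except with probability $e^{-(R+1)\ell}$, it follows that
$$\sum_i\mathbb E[X_i|\mathcal H_i]\le2\sum_iX_i+2(R+1)\ell .$$
Containment bounds the left side below by $\sum_{i\in I}PF(s_h^i,a_h^i)/H$. The union bound again costs at most $\delta/3$. □

### 5.3 From Reference States to Covered Pairs

Call the caps *valid* if, for every $h$,
$$\sum_{s\in\mathcal X_h}\big(f(s,\pi^*(s))-U_h(s,\pi^*(s))\big)_+\le\gamma N. \tag{5}$$
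Suppose the caps are valid and stage $h$ passes. Greediness gives $U_h(s,\pi^*(s))\le U_h(s,\pi(s))$, so (2) and (5) yield
$$\sum_{s\in\mathcal X_h}\big(f(s,\pi^*(s))-g_h(s,\pi(s))\big)_+\le2\gamma N. \tag{6}$$
The next lemma turns this bound on a sum into a pointwise bound one stage earlier.

**Lemma 4** (Transfer)**.** *On $\mathcal E$, suppose a round begins with valid caps and its backward pass reaches stage $h$. Then every covered pair at stage $h$ satisfies*
$$f(s,a)\le(r+PW_{\pi,g_{h+1}})(s,a)+10\sigma .$$

*Proof.* For $h=H$ this follows from (3). Let $h<H$ and $F=F_{\pi,g_{h+1}}$. By (3) and (4),
$$f\le r+PV^*+2\sigma\le r+PW_{\pi,g_{h+1}}+PF+4\sigma .$$
It suffices to show that $PF\le6\sigma$ at covered pairs.

*The backup is linear.* At each $s'\in\mathcal S_{h+1}$, the number $V^*(s')-F(s')$ lies between $Q^*(s',\pi(s'))$ and $V^*(s')$. It therefore equals $V^{\pi'}(s')$ for a policy $\pi'$ that randomizes between $\pi$ and $\pi^*$ at stage $h+1$ and follows $\pi^*$ elsewhere. Thus $PF=Q^*-Q^{\pi'}$ at stage $h$. By Assumption 1, there is $u$ with $\|u\|_2\le2B$ and $|PF-\langle\phi,u\rangle|\le2\kappa$ on $\mathcal S_h\times\mathcal A$.

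*The backup is small on the dataset.* Stage $h+1$ passed, so (4) and (6) give $\sum_{s'\in\mathcal X_{h+1}}F(s')\le2\gamma N$. The list $\mathcal D_h$ consists of at most $K$ blocks of the form in Lemma 3(b), and $F\in\mathcal F_{h+1}$. Hence
$$\sum_{\mathcal D_h}PF\le4\gamma N+2KH(R+1)\ell\le6\gamma N .$$
Since $0\le PF\le H$, we get $\sum_{\mathcal D_h}(PF)^2\le6H\gamma N=\sigma^2N$.

*Extension to covered pairs.* The triangle inequality now gives $\|u\|_{\Lambda_h}\le2+\sigma\sqrt N+2\kappa\sqrt{KN}$. At a covered pair, Cauchy–Schwarz yields
$$PF(s,a)\le2\kappa+\frac{\|u\|_{\Lambda_h}}{\sqrt N}\le2\kappa+\frac2{\sqrt N}+\sigma+2\kappa\sqrt K\le6\sigma,$$
where we used $N\ge1/\gamma\ge4/\sigma^2$. □

### 5.4 The Caps Remain Optimistic

**Lemma 5.** *On $\mathcal E$, every round begins with valid caps.*

*Proof.* Consider a round that begins with valid caps. For each stage reached by its backward pass, define the shortfall on the stage-$h$ sample,
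$$Z_h=\sum_j\omega_j(f_j-g_h(x_j))_+,\qquad\text{where } f_j=\langle x_j,\bar\theta_h\rangle .$$
Set $Z_{H+1}=0$. We claim that $Z_h\le Z_{h+1}+2\xi$.

Let $w_j=\mathbf 1\{f_j>g_h(x_j)\}$. When $\mathrm{Fit}_h$ stopped, the raising step for $\bar\theta_h$ was unavailable. Therefore
$$Z_h=\sum_j\omega_jw_j(y_j-g_h(x_j)-\sigma)+\sum_j\omega_jw_j(f_j-y_j+\sigma)\le\xi+\sum_j\omega_jw_j(f_j-y_j+\sigma).$$
Reference points and uncovered points have label $c_h\ge f_j+\sigma$, so they contribute at most zero to the last sum.

Now let $j$ be the covered point of episode $i$, and write $W=W_{\pi,g_{h+1}}$. Lemma 4 and the identity $\max\{f,g\}=g+(f-g)_+$ give
$$f_j-y_j+\sigma\le\Big[(r+PW)(s_h^i,a_h^i)-r_h^i-W(s_{h+1}^i)-\sigma\Big]+(f-g_{h+1})_+(s_{h+1}^i,a_{h+1}^i).$$
Multiply by $w_j/n$ and sum over covered points. The brackets contribute at most $\xi$ by Lemma 3(a). The remaining terms contribute at most $Z_{h+1}$. This proves the claim, and hence $Z_h\le2H\xi$.

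We now use induction over the rounds of an epoch. At its start, the left side of (5) is zero. Each pair $(s,\pi^*(s))$ with $s\in\mathcal X_h$ belongs to the stage-$h$ sample with weight $\omega$. Replacing $U_h$ by $\min\{U_h,g_h\}$ therefore increases the left side of (5) by at most $Z_h/\omega\le2H\xi/\omega$. There are at most $R$ such replacements in the epoch, so by (1) the total is at most $\gamma N$. □

### 5.5 Near-Optimality of Certified Rounds

**Lemma 6.** *On $\mathcal E$, every certified round satisfies*
$$\frac1n\sum_{i=1}^n\sum_{h=1}^Hr_h^i\ge V^*(s_1)-20H\sigma .$$

*Proof.* Let $\bar g_h$, $\bar y_h$ and $\bar r_h$ be the averages of the fitted values, labels and rewards over the $n$ observed pairs at stage $h$.

When $\mathrm{Fit}_h$ stopped, the lowering step was unavailable, so $\sum_j\omega_j(g_h(x_j)-y_j)\le\xi+2\sigma$. The reference points have total weight at most $\sigma/(2H)$, and so contribute at least $-\sigma$ to this sum. Hence $\bar g_h\le\bar y_h+4\sigma$.

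Fewer than $N$ observed pairs are uncovered. By (1), their labels contribute at most $2HN/n\le\sigma$ to $\bar y_h$. Thus $\bar y_h\le\bar r_h+\bar g_{h+1}+13\sigma$. Summing over stages gives
$$g_1(s_1,\pi(s_1))=\bar g_1\le\sum_{h=1}^H\bar r_h+17H\sigma .$$

Finally, the caps are valid by Lemma 5, and stage 1 passed. Since $\mathcal X_1$ is $N$ copies of $s_1$, (3) and (6) give
$$V^*(s_1)\le g_1(s_1,\pi(s_1))+2\gamma+2\sigma\le g_1(s_1,\pi(s_1))+3\sigma .\qquad\square$$

### 5.6 Main Theorem

**Theorem 1** (Competing with a contained MDP)**.** *Run Algorithm 1 in any environment. Let $\mathcal M$ be any sub-MDP satisfying Assumptions 1 and 2 with $\kappa\le\varepsilon/(25H\sqrt K)$, where $K=\widetilde O(d)$. Put*
$$T_0=n\big(HK(HR+1)+1\big)=\widetilde O\Big(\frac{d^7|\mathcal A|^5H^{32}}{\varepsilon^{14}}\Big).$$
*With probability at least $1-\delta$, the following hold.*

*(a) All but at most $T_0$ episodes belong to rounds with average return at least $V^*(s_1)-\varepsilon$. The total reward is at least $T(V^*(s_1)-\varepsilon)-HT_0$.*

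*(b) If the environment is itself an MDP and $T\ge T_0$, then some round is certified. The policy of every certified round has expected return at least $V^*(s_1)-\varepsilon$ in the environment.*

*Proof.* (a) By Lemma 1, at most $T_0$ episodes lie in uncertified rounds or in a final incomplete round. Lemma 6 applies to all other rounds, and $20H\sigma\le\varepsilon$. The bound on the total follows because rewards are nonnegative and $V^*(s_1)\le H$.

(b) A certified round exists by Lemma 1. Given the past, the returns of a round are i.i.d. in $[0,H]$. By Hoeffding's inequality, their average exceeds their mean by more than $5H\sigma$ with probability at most $e^{-50n\sigma^2}\le e^{-\ell}$. A union bound over rounds costs at most $\delta/3$. Now apply Lemma 6 and $25H\sigma=\varepsilon$.

*Computing the bound.* We have $R=\widetilde O(d|\mathcal A|H^4/\varepsilon^2)$, $m=\widetilde O(d^2|\mathcal A|^2H^{13}/\varepsilon^6)$ and $n=\widetilde O(dm^2)$. Substituting into $T_0=O(nH^2KR)$ gives the stated order. □

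For $\kappa=0$, tuning $\varepsilon$ gives regret $\mathrm{poly}(d,H,|\mathcal A|)\cdot\widetilde O(T^{14/15})$ against $V^*(s_1)$.

**Remark 1.** The proof uses Assumption 1 only for $\pi^*$ and for policies that differ from $\pi^*$ at a single stage.

**Corollary 1** (Contamination)**.** *Let $\mathcal M_0=(P_0,r_0)$ be an MDP that satisfies Assumption 1 with $\kappa$ as in Theorem 1, and let $V_0^*$ be its optimal value. Suppose that at each step, independently with probability $\eta$, an adaptive adversary replaces the reward and the next state. Then Theorem 1(a) holds with benchmark $(1-\eta)^HV_0^*$, without knowledge of $\eta$. No algorithm can guarantee a larger factor.*

*Proof.* The environment contains the sub-MDP with $P=(1-\eta)P_0$ and with $r=(1-\eta)^{H-h+1}r_0$ at stage $h$. By backward induction, its action values are $(1-\eta)^{H-h+1}$ times those of $\mathcal M_0$. It therefore satisfies Assumption 1.

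For the last claim, take a chain whose only reward comes at stage $H$, with the indicator of the chain as its feature. Let the adversary give reward zero and move the learner off the chain for the rest of the episode. Every policy then earns $(1-\eta)^HV_0^*$ in expectation. □

The loss in Corollary 1 does not depend on $d$.

### 5.7 Lower Bounds

An MDP is *linearly Bellman complete* if its rewards are linear in $\phi$ and, for every $\theta$, the backup of $s'\mapsto\max_{a'}\langle\phi(s',a'),\theta\rangle$ is linear in $\phi$ at each stage.

Call a family of environments with common features *$T$-hard* if every algorithm, on some member of the family, has probability at least $1/2$ of receiving no return above $3/4$ in its first $T$ episodes.

**Theorem 2.** *There are families of deterministic environments, each member paired with a comparator $\mathcal M$ satisfying $V^*(s_1)=1$, with the following properties.*

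*(a) (Bellman completeness does not suffice.) Here $|\mathcal A|=2$ and $d=H+1$. Each environment contains its comparator, which is linearly Bellman complete. The family is $\lfloor e^{H/8}/2\rfloor$-hard.*

*(b) (Domination of values does not suffice.) Here $|\mathcal A|=2$ and $d=O(H^2)$. Each comparator satisfies Assumption 1 with $\kappa=0$ and $B=1$. Every policy's action values in the environment are at least those in the comparator. The family is $2^{H-1}$-hard.*

*(c) (The dependence on $|\mathcal A|$ is needed.) Here $H=1$ and $d=O(\log^2|\mathcal A|)$. Assumptions 1 and 2 hold with $\kappa=0$ and $B=1$. The family is $\lfloor|\mathcal A|/2\rfloor$-hard.*

*Proof.* In every family, the state is the sequence of actions taken so far, and the only reward comes at stage $H$. Members are indexed by $z\in\mathcal A^H$, which we draw uniformly.

Suppose that any fixed action sequence earns exactly $3/4$, except with probability $p$ over $z$. Run the algorithm against the constant final reward $3/4$. Its action sequences are then independent of $z$. With probability at least $1-Tp$, the run on member $z$ is identical. The family is therefore $T$-hard whenever $Tp\le1/2$.

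(a) Let $\mathcal A=\{\pm1\}$ and $\phi(s_h,a_h)=(1,a_1,\dots,a_h,0,\dots,0)/\sqrt{H+1}$. The comparator has the same transitions as the environment, and final reward
$$r=\frac12+\frac1{2H}\sum_{h=1}^Ha_hz_h .$$
Maximizing an affine function of $(a_1,\dots,a_{h+1})$ over $a_{h+1}$ gives an affine function of $(a_1,\dots,a_h)$, so the comparator is Bellman complete. The environment pays $\max\{r,3/4\}$. Hoeffding's inequality gives $p\le e^{-H/8}$.

(b), (c) We adapt the construction of Du et al. [2019]. Assign unit vectors $v_{s,a}$ to the state-action pairs, with pairwise squared inner products at most $3/4$. Normalized random sign vectors achieve this in dimension $O(H\log|\mathcal A|)$. Let $\phi(s,a)=v_{s,a}\otimes v_{s,a}$.

Let $(s_h^z,z_h)$ be the pairs along the path $z$, and put $q_h(s,a)=\langle\phi(s,a),\phi(s_h^z,z_h)\rangle$. This is $1$ on the path and lies in $[0,3/4]$ elsewhere. The comparator moves from $(s,a)$ to $s^z_{h+1}$ with probability $q_h(s,a)$, discards the remaining mass, and pays $q_H$ at the last stage. At stage $h$, each $Q^\pi$ is $q_h$ times a number in $[0,1]$, so Assumption 1 holds.

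The environment pays $1$ for the sequence $z$ and $3/4$ for every other sequence, so $p=|\mathcal A|^{-H}$. If $(s,a)$ is on the path and $\pi$ completes the path, both action values equal $1$. Otherwise the environment's value is $3/4$ and the comparator's is at most $3/4$. Taking $|\mathcal A|=2$ gives (b). When $H=1$ there are no transitions, so this domination is containment, which gives (c). □

The next reduction follows the link between reliable learning and DNF formulas found by Kalai et al. [2012].

**Theorem 3** (Computational hardness)**.** *Let $H=|\mathcal A|=2$. Suppose that some algorithm runs in time $\mathrm{poly}(d,B,1/\varepsilon)$ and has the following guarantee. Whenever the environment is an MDP and Assumptions 1 and 2 hold with $\kappa=0$, it returns, with probability at least $2/3$, an efficiently evaluable policy with expected return at least $V^*(s_1)-\varepsilon$. Then DNF formulas are PAC learnable in polynomial time.*

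*Proof.* Let $\psi$ be a DNF formula with $t$ terms on $k$ variables, and fix a distribution on $\{0,1\}^k$. The first stage has a constant feature and draws a state $x$ from this distribution. At the second stage, action $0$ pays $1-\frac1{2k}$ and action $1$ pays $1-\frac{1-\psi(x)}k$. One labeled example simulates one episode. Use the features $\phi(x,0)=(1,0,\dots,0)$ and $\phi(x,1)=(0,1,x)/\sqrt{k+1}$.

Let $p=\mathbb P[\psi=1]$. Some term $\tau$ is satisfied with probability at least $p/t$. Define $\mathcal M$ by changing the reward of action $1$ to $1-j(x)/k$, where $j(x)$ counts the literals of $\tau$ that $x$ violates. This reward is affine in $x$, lies in $[0,1]$, and is at most the true reward. Both assumptions hold with $B=O(\sqrt k)$, and
$$V^*(s_1)\ge1-\frac1{2k}+\frac p{2kt}.$$

View a policy as a classifier for $\psi$, with accuracy $\alpha$. Its expected return is $1-\frac1{2k}+\frac{\alpha-(1-p)}{2k}$. With $\varepsilon=1/(16kt)$, the returned policy therefore has
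$$\alpha\ge1-p+\frac pt-\frac1{8t}.$$
If $p\le\frac12+\frac1{8t}$, this is at least $\frac12+\frac1{4t}$. Otherwise the constant classifier $1$ has accuracy above $\frac12+\frac1{8t}$. Choosing between the two on fresh examples gives a weak learner for every distribution. Boosting converts it into a polynomial-time PAC learner [Schapire, 1990]. □

Daniely and Shalev-Shwartz [2016] rule out such a learner under a hardness assumption on refuting random $K$-SAT formulas.

## 6 Comparison and Discussion

Table 1: Online guarantees based on linear $Q^\pi$ realizability.

| Algorithm | What must be realizable | Further conditions | Bound | Computation |
|---|---|---|---|---|
| Weisz et al. [2023] | The environment | None | $\widetilde O(d^7H^{11}/\varepsilon^2)$ | Inefficient |
| Mhammedi [2024] | The environment | None | Polynomial | Classification oracle |
| Ke et al. [2026] | The environment | Deterministic transitions | $\widetilde O(d^2H^4/\varepsilon^2)$ | Polynomial |
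| Xia et al. [2026] | The environment | Concentrability $C^*$ | $\widetilde O(d^2H^7C^*/\varepsilon^3)$ | Polynomial |
| This work | Only the comparator | None | $\widetilde O(d^7\lvert\mathcal A\rvert^5H^{32}/\varepsilon^{14})$ | Classification oracle |

**The role of containment.** Besides side rewards and contamination, containment covers missing features. Suppose each step draws a latent variable $z$ with probability $p(z|s,a)$, and $z$ determines the distribution of the reward and the next state. There may be exponentially many latent values, while the learner knows $p(z|\cdot)$ for only $d$ of them. Keeping those $d$ values defines a linear sub-MDP. Theorem 1 then competes with the best expected reward collected before the first unknown latent value occurs.

The benchmark gives no credit for unmodeled transitions. It is informative when some good policy rarely meets them, however often other policies do. For unsuitable features it can be zero.

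**The realizable case.** When the environment equals $\mathcal M$, Theorem 1 tolerates misspecification of order $\varepsilon/(\sqrt dH)$, up to logarithms. This is the tolerance that Xia et al. [2026] obtain with a reference policy. Our episode bound in this case is much weaker than theirs and that of Weisz et al. [2023].

**Open problems.** We do not know the optimal dependence on $\varepsilon$, or whether $\sqrt T$ regret is possible under containment. It is also open whether the theorem extends to adversarial initial states, with the learner competing against the optimal value from each of them.

## 7 Conclusion

A linearly $Q^\pi$-realizable MDP remains learnable when it is placed inside an arbitrary environment. A linearly Bellman complete MDP does not. Capped Policy Iteration obtains the positive result by combining a one-sided calibrated fit with optimistic labels on a small set of stored states. Its polynomial dependence on the number of actions is necessary, and its oracle cannot be removed unless DNF formulas are efficiently learnable. Reducing the exponents is the main remaining task.
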